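\documentclass[aps,pra,onecolumn,notitlepage,amsmath,amssymb,nofootinbib]{revtex4-1}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\head}[1]{\par\medskip{\bf\emph{#1 -}}}
\newcommand{\step}[1]{\par\smallskip\emph{#1.}}

\begin{document}

\title{Exact limit for inferring entropy production from short trajectories on large Markov graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how accurately the steady-state entropy production per jump of a master equation can be inferred from an amount of data that does not grow with the number of states. The data are $K$ independent stationary trajectories of $K$ jumps, the Markov graph belongs to an arbitrary family, and the jump probabilities along its edges are at least $\kappa$. When $K\to\infty$ and then $\kappa\to0$, the minimax error equals the largest asymptotic entropy, or rate of spreading over states, that such chains can have on the family. The proof shows that entropy production plus twice the spreading rate can be read from the self-intersections of the trajectories, and that every such chain has a random twin on the same graph which yields almost the same data and converts the spreading into dissipation. For jump probabilities bounded below, this has three consequences. On graphs of uniformly subexponential growth, such as lattices with arbitrary disorder, both the entropy production and the weight of the graph can be estimated independently of system size. On expanders, not even detailed balance can be tested with bounded data. For polynomial growth the error is $O(\ln\ln\ln K/\ln\ln K)$, and a separate argument shows that it is at least of order $1/\ln\ln K$ on a planar family of linear growth.
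\end{abstract}
\maketitle

\head{Introduction}
The entropy production of a Markov process compares the frequency of each transition with that of its reverse \cite{Schnakenberg,Seifert}. If $q(x,y)$ is the fraction of jumps that go from $x$ to $y$ in the steady state, the entropy production per jump and the weight of the Markov graph are
\begin{equation}
\label{defs}
\sigma=\sum_{x,y}q(x,y)\ln\frac{q(x,y)}{q(y,x)},\qquad
w=\frac12\sum_{x,y}|q(x,y)-q(y,x)|.
\end{equation}
Using only the fact that reversal is an involution, Salazar \cite{Salazar} proved the tight bound $\sigma\ge 2w\tanh^{-1}w$. He presented it as a link between thermodynamics and graph theory, to be used when $w$ is easier to estimate than $\sigma$.

This raises a prior question: on which graphs can either quantity be estimated? Both are sums over all edges. In a large system, an experiment misses almost every edge and crosses the others a few times. No individual current is measured, and in the absence of symmetry the edges that were seen do not determine the rest.

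Existing methods do not settle this question. Estimators based on word counts, recurrence times or the sequence of visited states \cite{Roldan,Cristadoro,Biddle} converge when the system is fixed and the trajectory grows. Finite-sample guarantees for the entropy rate \cite{Han} or for the transition matrix \cite{Agnostic} require data that grow with the number of states or edges. Uncertainty relations \cite{Barato}, including versions designed for scarce data \cite{Baiesi}, give lower bounds. Closest to our setting, Adelman and Enriquez \cite{Adelman} determined what one trajectory reveals about the law of an i.i.d.\ random environment, and Micali and Zhu \cite{Micali} reconstructed the neighborhood of a fixed state from repeated walks with unlabeled states. We know of no earlier characterization of the graphs on which dissipation can be inferred independently of size.

In this letter, we give that characterization and the exact error. Let $H_n=H(X_n|X_0)$ be the Shannon entropy of the state after $n$ jumps, given the initial state. For a family of graphs $\G$, let $h(\G)$ be the largest limiting value of $H_n/n$ for chains on $\G$ whose jump probabilities are bounded below. Let $\Err(\G)$ be the smallest worst-case error in $\sigma$ that a large but size-independent sample can achieve for such chains. Both are defined precisely in (\ref{risk}) and (\ref{limits}). We show that
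\begin{equation}
\label{main}
\Err(\G)=h(\G)
\end{equation}
for every family $\G$. The reason is that short trajectories measure the combination $\sigma+2H_n/n$, and for large $n$ its second term can always be traded for its first.

An example shows the mechanism. Simple random walk on the $d$-regular tree, $d\ge3$, satisfies detailed balance, and spreads at the rate $(1-2/d)\ln(d-1)$. Now take a long ring and attach trees to it so that all degrees are $d$. Let the walker step towards the ring, or clockwise when on it, with probability $1-1/d$, and take each other edge with probability $1/[d(d-1)]$. Locally, this is the first walk conditioned on its direction of escape, so its unlabeled trajectories have the same law as long as they are too short to circle the ring. It has a steady state in which the net clockwise displacement per jump is $1-2/d$, and therefore $\sigma=2(1-2/d)\ln(d-1)$. Our main construction carries out this exchange for an arbitrary chain with jump probabilities bounded below, without changing its graph.

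We first set up the formalism and prove three theorems: one on what trajectories measure, one on what they cannot distinguish, and then (\ref{main}). We apply them to the heat along a single trajectory, to the weight of the graph, to tests of detailed balance, and to the amount of data required. A lower bound on that amount is proved in the Appendix.

\head{Formalism}
Graphs are simple and connected, with at least one edge, and finite unless stated otherwise. We write $x\sim y$ for neighbors, $\Ball(x,n)$ for the ball of radius $n$, and $\vol(n)$ for the largest size of such a ball in the graph or family considered. Growth is \emph{uniformly subexponential} if $n^{-1}\ln\vol(n)\to0$. The norm $\|\cdot\|$ is the $\ell^1$ norm, and total variation distance is half of it.

A master equation with rate $W_{yx}$ from $x$ to $y$ has the jump chain $p(x,y)=W_{yx}/\sum_{y'\ne x}W_{y'x}$, with $n$-step probabilities $p_n$. For $0<\kappa\le1/2$, we call $p$ a \emph{$\kappa$-chain on $G$} if
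\begin{equation}
p(x,y)\ge\kappa\ \text{ for } x\sim y,\qquad p(x,y)=0\ \text{ otherwise}.
\end{equation}
All degrees are then at most $1/\kappa$. Let $\mu$ be the stationary law of $p$, so that $q(x,y)=\mu(x)p(x,y)$. Then $\sigma$ is Schnakenberg's rate divided by the mean number of jumps per unit time, which is $\overline\pi/z$ in the notation of Ref.~\cite{Salazar}. The chain $(X_t)$ is stationary, unless a subscript in $\Prob_x$ or $\E_x$ fixes its starting point. Put
\begin{equation}
Q_n=\sum_{t=0}^{n-1}\ln\frac{p(X_t,X_{t+1})}{p(X_{t+1},X_t)},\qquad
H_n(x)=-\E_x\ln p_n(x,X_n),\qquad H_n=\sum_x\mu(x)H_n(x).
\end{equation}
Stationarity gives $\E Q_n=n\sigma$, so $0\le\sigma\le\ln(1/\kappa)$. The increments
\begin{equation}
\label{increments}
I_n:=H_n-H_{n-1}=I(X_1;X_n|X_0)
\end{equation}
are conditional mutual informations. They lie in $[0,\ln(1/\kappa)]$ and are nonincreasing by data processing. Hence $H_n/n$ is nonincreasing too. These facts are standard in the theory of the asymptotic entropy of random walks \cite{Avez,KV,BC}.

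The data consist of $K$ independent \emph{tracks}, each a copy of $(X_0,\dots,X_K)$. We denote their joint law by $\mathsf D_K(p)$. For a family $\G$, define
\begin{equation}
\label{risk}
\Err_K(\G,\kappa)=\inf_{\hat\sigma}\ \sup_{G,p}\ \E|\hat\sigma-\sigma(p)|,\qquad
h_\kappa(\G)=\lim_{n\to\infty}\ \sup_{G,p}\ \frac{H_n(p)}{n}.
\end{equation}
The suprema run over $G\in\G$ and $\kappa$-chains $p$ on $G$, and are zero if there are none. The estimator $\hat\sigma$ is any function of the data, of $G$ and of $\kappa$. Since the supremum over graphs is taken at fixed $K$ or $n$, the system can be arbitrarily large compared with the sample. Finally, set
\begin{equation}
\label{limits}
\Err(\G)=\lim_{\kappa\to0}\lim_{K\to\infty}\Err_K(\G,\kappa),\qquad
h(\G)=\lim_{\kappa\to0}h_\kappa(\G).
\end{equation}
All these limits are monotone.

The \emph{pattern} of a path is the set of pairs of times at which it occupies the same state. It contains neither the names of the states nor a description of the graph.

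\head{Theorem 1}
\emph{For every $\kappa$, $n\ge1$ and $\varepsilon>0$, let $J=\lceil3\kappa^{-2n}/\varepsilon\rceil$ and $\tau=(2J+1)n$. There is a function $f$ of the pattern of $(X_0,\dots,X_\tau)$, with $|f|\le2^{J+2}$, such that
\begin{equation}
\label{local}
\Big|\E_xf-\frac{\E_xQ_n+2H_n(x)}{n}\Big|\le\varepsilon
\end{equation}
for every $\kappa$-chain on every finite or infinite graph and every state $x$. In particular, in a steady state,
\begin{equation}
\label{visible}
\big|\E f-\sigma-2H_n/n\big|\le\varepsilon .
\end{equation}}

\emph{Proof -}
Let $m$ be the involution that reverses a path, and let $P(\gamma)$ be the product of the jump probabilities along $\gamma$. For a path $\gamma$ of $n$ jumps from $x$ to $y$, define
\begin{equation}
\alpha(\gamma)=P(\gamma)P(m\gamma),\qquad \beta(\gamma)=p_n(x,y)P(m\gamma).
\end{equation}
Both lie in $[\kappa^{2n},1]$. For $\gamma=(X_0,\dots,X_n)$ we have $\ln\alpha-2\ln\beta=Q_n-2\ln p_n(X_0,X_n)$, so
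\begin{equation}
\label{loopidentity}
\E_x[\ln\alpha-2\ln\beta]=\E_xQ_n+2H_n(x).
\end{equation}
Both $\alpha$ and $\beta$ are probabilities of round trips, and a round trip can be repeated. Cut the trajectory into blocks $\Gamma_i=(X_{(i-1)n},\dots,X_{in})$. For $j\ge1$ let
\begin{align}
\mathcal C_j&=\{X_{2n}=X_0,\ \Gamma_2=\Gamma_4=\dots=\Gamma_{2j}=m\Gamma_{2j+1}\},\nonumber\\
\mathcal A_j&=\mathcal C_j\cap\{\Gamma_1=\Gamma_3=\dots=\Gamma_{2j+1}\},
\end{align}
and let $\mathcal A_0=\mathcal C_0$ be the sure event. These events depend only on the pattern. On $\mathcal C_j$, the last block is a path $\gamma$ from $x$, each even block is $m\gamma$, and the other odd blocks are arbitrary paths with the endpoints of $\gamma$. Summing over $\gamma$ gives
\begin{equation}
\Prob_x(\mathcal C_j)=\E_x\beta^j,\qquad \Prob_x(\mathcal A_j)=\E_x\alpha^j .
\end{equation}
Write $\sum_{j=0}^Jc_jv^j=-\sum_{i=1}^J(1-v)^i/i$. On $[\kappa^{2n},1]$ this polynomial differs from $\ln v$ by at most $1/(Jv)\le\varepsilon/3$, and $\sum_j|c_j|\le2^{J+1}$. By (\ref{loopidentity}), the function
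\begin{equation}
\label{estimator}
f=\frac1n\sum_{j=0}^Jc_j\big(\mathbf 1_{\mathcal A_j}-2\cdot\mathbf 1_{\mathcal C_j}\big)
\end{equation}
has the required properties. \hfill$\square$

The next theorem shows that no other estimator can remove the term $2H_n/n$, even when the graph is known and the states are labeled.

\head{Theorem 2}
\emph{For every $\kappa$, $K$ and $\varepsilon>0$ there is an integer $n_*$ with the following property. For every $\kappa$-chain $p$ on any finite graph $G$, there is a random $(\kappa^2/4)$-chain $\tilde p$ on $G$ such that the averaged law $\E\,\mathsf D_K(\tilde p)$ is within $\varepsilon$ of $\mathsf D_K(p)$ in total variation, and every realization satisfies
\begin{equation}
\label{twin}
\sigma(\tilde p)\ge\sigma(p)+2H_{n_*}(p)/n_*-\varepsilon .
\end{equation}}

Here $\tilde p$ is drawn once, and all $K$ tracks are sampled from its steady state.

\emph{Proof -}
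We cut a long trajectory into bridges, join the bridges into loops, and keep a few loops. Their superposition is a stationary flux. The main work is to show that the Markov chain with this flux moves as the bridges do. This holds because, at a typical point, either one bridge dominates all the others or conditioning on the destination has little effect.

\step{Step 1: choice of scale}
Suppose the statement fails. For each $i\ge2$, take a counterexample for $n_*=(2i)^i$. By (\ref{increments}), some $k\in\{1,2i,\dots,(2i)^{i-1}\}$ satisfies $I_k-I_{2ik}\le\ln(1/\kappa)/i$. Put $n=ik\le n_*$. Along this sequence of chains,
\begin{equation}
\label{plateau}
k/n\to0,\qquad I_k-I_{2n}\to0 .
\end{equation}
Below, $o(1)$ refers to this limit, and $C$ denotes constants that depend only on $\kappa$. We construct random $(\kappa^2/4)$-chains $\tilde p$ such that
\begin{equation}
\label{goal}
\|\E\,\mathsf D_K(\tilde p)-\mathsf D_K(p)\|=o(1),\qquad
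\E\big|\sigma(\tilde p)-\sigma(p)-2H_n/n\big|=o(1).
\end{equation}
Since $H_n/n\ge H_{n_*}/n_*$, the event (\ref{twin}) then has probability $1-o(1)$. Conditioning on it gives the contradiction.

\step{Step 2: bridges are almost time homogeneous}
Let $T$ be uniform on $\{0,\dots,n-1\}$ and independent of the chain, and write
\[
A=X_0,\qquad X=X_T,\qquad Y=X_{T+1},\qquad B=X_n .
\]
Let $\rho$ be the conditional law of $Y$ given $(X,B,T)$. By the Markov property, it is unchanged if we also condition on the path before time $T$. Let $r_B(X,\cdot)$ be the conditional law of $Y$ given only $(X,B)$. We claim that
\begin{equation}
\label{homog}
\E\|\rho-r_B(X,\cdot)\|=o(1).
\end{equation}
As $T$ is independent of $(X,Y)$,
\begin{equation}
\label{fullinfo}
I(Y;B,T|X)=\frac1n\sum_{t=0}^{n-1}I_{n-t}=\frac{H_n}{n}\le I_k+\frac{Ck}{n}.
\end{equation}
The triple $(X,Y,B)$ has the law of $(X_0,X_1,X_{T+1})$. Put $\phi(s)=H(X_{T+s}|X_0)$. The differences $\phi(s+1)-\phi(s)=I(X_1;X_{T+1+s}|X_0)$ are nonincreasing in $s\ge0$, by data processing. Also $\E H_{T+s}\le\phi(s)\le\E H_{T+s}+\ln n$. Therefore
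\[
I(Y;B|X)=\phi(1)-\phi(0)\ge\frac{\phi(n)-\phi(0)}{n}\ge I_{2n}-\frac{\ln n}{n}.
\]
Subtracting this from (\ref{fullinfo}) gives $I(Y;T|X,B)=o(1)$, and Pinsker's inequality gives (\ref{homog}).

We record two further facts. With $\Ent$ the Shannon entropy of a probability vector, (\ref{fullinfo}) gives
\begin{equation}
\label{entrho}
\E\Ent\rho=H_1-H_n/n .
\end{equation}
Next, for $y\sim x$, the inequality $p_{s-1}(y,b)\ge\kappa\,p_{s-2}(x,b)$ gives
\[
r_b(x,y)=p(x,y)\frac{\sum_{s=1}^np_{s-1}(y,b)}{\sum_{s=1}^np_s(x,b)}\ge\kappa^2\,\Prob(T\ge2\,|\,X=x,B=b).
\]
Since $\Prob(T<2)=2/n$, Markov's inequality yields
\begin{equation}
\label{relliptic}
\Prob\Big(\min_{y\sim X}r_B(X,y)<\kappa^2/2\Big)\le4/n .
\end{equation}

\step{Step 3: bridges are narrow where conditioning matters}
Let $D(x)=I(X_1;X_k|X_0=x)$. Fix $\delta>0$ and put $Z=\{x:D(x)\ge\delta\}$. For $s\ge k$, data processing gives $I(X_1;X_s|X_0=x)\le D(x)$. Hence, by Pinsker's inequality,
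\begin{equation}
\label{offZ}
\E\big[\|\rho-p(X,\cdot)\|\,\mathbf 1_{X\notin Z}\big]\le\sqrt{2\delta}+2k/n .
\end{equation}

To treat $Z$, define for $s<u$
\[
\xi_{s,u}=\ln\frac{p_{u-s-1}(X_{s+1},X_u)}{p_{u-s}(X_s,X_u)}
=\ln\frac{\Prob(X_{s+1}|X_s,X_u)}{p(X_s,X_{s+1})}.
\]
We have $\E\xi_{s,u}=I_{u-s}$. We also have $\E\xi_{s,u}^2\le C$, because degrees are bounded and $v\ln^2v$ is bounded on $(0,1]$.

For $s\le n-k$, the difference $\xi_{s,s+k}-\xi_{s,n}$ is the log-likelihood ratio between the laws of $X_{s+1}$ given $(X_s,X_{s+k},X_n)$ and given $(X_s,X_n)$. Its mean is $\Delta=I_k-I_{n-s}\le I_k-I_{2n}$. The mean negative part of a log-likelihood ratio is at most the total variation distance, so its mean absolute value is at most $\Delta+\sqrt{2\Delta}$ \cite{Barron}. This is $o(1)$, uniformly in $s$.

The variables $\xi_{s,s+k}-D(X_s)$ have mean zero given the path up to time $s$, and depend only on the path up to time $s+k$. They are therefore uncorrelated at lags of $k$ or more, and a sum of at most $n$ of them has mean absolute value at most $C\sqrt{nk}$. There are fewer than $k$ times $s$ with $n-k<s<n$. Altogether, the telescoping sum
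\[
\iota_t:=\sum_{s<t}\xi_{s,n}=\ln\frac{p_{n-t}(X_t,B)}{p_n(A,B)}
\]
satisfies $\max_{t<n}\E|\iota_t-\sum_{s<t}D(X_s)|=o(n)$. On any path, at most $2\delta n+1$ times $t$ have both $X_t\in Z$ and $\sum_{s<t}D(X_s)\le2\delta^2n$. It follows that
\begin{equation}
\label{lowinfo}
\Prob(X\in Z,\ \iota_T\le\delta^2n)\le2\delta+o(1).
\end{equation}

For $p_n(a,b)>0$, the \emph{bridge} from $a$ to $b$ is the chain conditioned on $A=a$, $B=b$. Its flux and density are
\[
q_{ab}(x,y)=\Prob(X=x,Y=y\,|\,A=a,B=b),\qquad
g_{ab}(x)=\sum_yq_{ab}(x,y)=\frac1n\sum_{t=0}^{n-1}\frac{p_t(a,x)p_{n-t}(x,b)}{p_n(a,b)}.
\]
The density has mass one, is supported in $\Ball(a,n)$, and obeys $g_{AB}(X)\ge p_T(A,X)e^{\iota_T}/n$.

Let $\varphi\ge0$ be any function with mass at most $n^2$ in $\Ball(a,n)$. Then $\E_a[\varphi(X)/p_T(a,X)]\le n^2$, so $\varphi(X)\le n^3p_T(a,X)$ except with probability $1/n$. If this holds and $\iota_T>\delta^2n$, then $\varphi(X)\le n^4e^{-\delta^2n}g_{aB}(X)$. Thus, once $n^5e^{-\delta^2n}\le1$, every such $\varphi$ satisfies
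\begin{equation}
\label{narrow}
\Prob_a\big(X\in Z,\ \varphi(X)>g_{aB}(X)/n\big)\le\chi(a):=\Prob_a(X\in Z,\ \iota_T\le\delta^2n)+1/n .
\end{equation}
By (\ref{lowinfo}), $\sum_a\mu(a)\chi(a)\le2\delta+o(1)$.

\step{Step 4: joining bridges into thin loops}
Let $N$ be the number of vertices. Sample $a_j=X_{jn}$, $0\le j\le N$, from the stationary chain. For $j<N$, let bridge $j$ go from $a_j$ to $a_{j+1}$, with flux $q_j$ and density $g_j$. Place the bridges on a stack, in order, with the following rule.

Before placing bridge $j$, look for a bridge $j'$ in the stack such that $a_{j'}$ is within distance $4n$ of $a_j$, and the part of the stack from $j'$ to the top, inclusive, has at least $n$ bridges. If there is one, take the lowest, remove that part of the stack, and call it a \emph{loop}. In either case, then place bridge $j$ on top. At the end, declare the remaining stack to be one more loop. The loops partition the $N$ bridges.

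By induction, two bridges in the stack whose starting points are within distance $4n$ have positions differing by less than $n$. Bridges whose supports meet a ball $\Ball(a,n)$ start within $2n$ of $a$, so the stack contains at most $n$ of them. Hence
\begin{equation}
\label{thin}
\text{the total density of any stack or loop has mass at most $n$ in every ball of radius $n$.}
\end{equation}

Call a \emph{gap} the distance from the end of a bridge to the start of the next one in its stack or, cyclically, in its loop. Placing a bridge without a removal creates a gap of length zero. A removal creates a closing gap of length at most $4n$, and lengthens at most one gap in the stack by at most $4n$. There are at most $N/n$ removals, and closing the last loop costs at most $N$. All gaps together have length at most $9N$.

Fill each gap with a shortest path carrying flux $1/n$. The divergence (outflow minus inflow) of $q_{ab}$ is $(\mathbf 1_a-\mathbf 1_b)/n$. Hence the bridges of each loop, together with its filling, form a divergence-free flux. All fillings together have mass at most $9N/n$.

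Select one loop $c$, with probability $|c|/N$, where $|c|$ is its number of bridges. Perform $n$ independent runs of this whole procedure, and let $\omega$ denote their outcome. Give each bridge $j$ in a selected loop $c$ the weight $\lambda_j=1/(n|c|)$, and set
\[
\bar q=\sum_j\lambda_jq_j,\qquad \bar g=\sum_j\lambda_jg_j,\qquad \bar p(x,y)=\bar q(x,y)/\bar g(x)\quad\text{where }\bar g(x)>0 .
\]
Adding the fillings with the same weights gives a divergence-free flux $q^+\ge\bar q$ with
\begin{equation}
\label{fill}
\E\|q^+-\bar q\|\le9/n .
\end{equation}

Given $\omega$, choose a bridge with probabilities $\lambda_j$. Sample a fresh path from it, continue the path with $p$ after time $n$, and sample $T$. Within its run, the index of the chosen bridge is uniform and independent of $(a_0,\dots,a_N)$. After averaging over $\omega$, the path and $T$ therefore have exactly the law used in Steps 2 and 3, and we keep the notation of those steps. Given $\omega$, the pair $(X,Y)$ has law $\bar q$, and
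\begin{equation}
\label{projection}
\bar p(X,\cdot)=\E[\rho\,|\,X,\omega].
\end{equation}

\step{Step 5: the superposition moves as its bridges do}
Order the selected loops by decreasing length, breaking ties by run, and order the bridges within a loop by index. A bridge that precedes $j$ then has weight at most $\lambda_j$.

For any bridge $j$ of a run, selected or not, let $\varphi_j$ be the total density of the stack on which $j$ was placed, plus the total density of the loops selected in the other runs. By (\ref{thin}), $\varphi_j$ has mass at most $n^2$ in $\Ball(a_j,n)$. It is determined by $a_0,\dots,a_j$ and the other runs. Given these, $a_{j+1}$ has law $p_n(a_j,\cdot)$, so (\ref{narrow}) applies. Say that $j$ is \emph{covered} at $x\in Z$ if $\varphi_j(x)>g_j(x)/n$. Averaging (\ref{narrow}) over the uniform index gives
\begin{equation}
\label{covered}
\Prob(X\in Z\text{ and the chosen bridge is covered at }X)\le2\delta+o(1).
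\end{equation}

For $x\in Z$, let $j(x)$ be the last selected bridge that is not covered at $x$, if there is one. All later bridges are covered at $x$. All earlier bridges contribute to $\varphi_{j(x)}$, since those in the same loop were in the stack when $j(x)$ was placed. Their weighted densities at $x$ thus sum to at most
\[
\lambda_{j(x)}\varphi_{j(x)}(x)\le\lambda_{j(x)}g_{j(x)}(x)/n\le\bar g(x)/n .
\]
With (\ref{covered}), the probability that $X\in Z$ and the chosen bridge is not $j(X)$ is at most $2\delta+o(1)$.

Define a probability vector $v(x)$, depending only on $x$ and $\omega$, as follows. For $x\in Z$, let $v(x)=r_b(x,\cdot)$, where $b$ is the endpoint of $j(x)$. If this is undefined, or if $x\notin Z$, let $v(x)=p(x,\cdot)$. By (\ref{homog}) and (\ref{offZ}),
\[
\E\|\rho-v(X)\|\le4\delta+\sqrt{2\delta}+o(1).
\]
By (\ref{projection}) and convexity, $\E\|\bar p(X,\cdot)-v(X)\|$ obeys the same bound. The construction of $\bar p$ does not involve $\delta$, so we may let $\delta\to0$ and obtain
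\begin{equation}
\label{markov}
\E\|\rho-\bar p(X,\cdot)\|=o(1).
\end{equation}

\step{Step 6: restoring the lower bound on jump probabilities}
For any flux $q'$ with outflow $g'$ and jump probabilities $p'=q'/g'$, the identity $\bar g(\bar p-p')=\bar q-q'+(g'-\bar g)p'$ gives
\begin{equation}
\label{perturb}
\sum_x\bar g(x)\|\bar p(x,\cdot)-p'(x,\cdot)\|\le2\|\bar q-q'\| .
\end{equation}
Let $g^+$ be the outflow of $q^+$. Call $x$ \emph{deficient} if $q^+(x,y)<(\kappa^2/4)g^+(x)$ for some $y\sim x$. By (\ref{homog}), (\ref{markov}), (\ref{fill}) and (\ref{perturb}), the jump probabilities of $q^+$ at $X$ are within $o(1)$ of $r_B(X,\cdot)$ in mean. By (\ref{relliptic}) and (\ref{fill}), the deficient vertices then have expected $g^+$-mass $o(1)$. Set
\[
u(x)=\sum_{x'\text{ deficient}}g^+(x')\,(\kappa/2)^{\operatorname{dist}(x,x')} .
\]
Degrees are at most $1/\kappa$, so $\sum_xu(x)$ is at most twice the deficient mass. Also $u(y)\le2u(x)/\kappa$ for $y\sim x$.

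Add to $q^+$ the symmetric flux $u(x)+u(y)$ on every directed edge $(x,y)$. At $x$, this adds at least $u(x)$ to each outgoing edge and at most $3\kappa^{-2}u(x)$ to the total outflow. If $x$ is deficient, then $g^+(x)\le u(x)$, so each edge now carries at least a fraction $\kappa^2/4$ of the outflow. If $x$ is not deficient, both summands already have this property.

The sum is nonzero and divergence free, so by connectedness its outflow is positive everywhere. After normalization, it is the stationary flux $\tilde q=\tilde\mu\tilde p$ of a $(\kappa^2/4)$-chain $\tilde p$ on $G$. We have $\E\|\tilde q-\bar q\|=o(1)$, and hence
\begin{equation}
\label{final}
\E\|\tilde\mu-\bar g\|=o(1),\qquad \E\|\rho-\tilde p(X,\cdot)\|=o(1).
\end{equation}

\step{Step 7: data and dissipation}
Call $(X_T,\dots,X_{T+K})$, sampled as at the end of Step 4, an \emph{auxiliary track}. Given $\omega$, couple it with a stationary track of $\tilde p$, optimally at the start and at each jump while the two agree. On the event $T+s<n$, the joint law of the chosen bridge, the time $T+s$ and the state $X_{T+s}$ is dominated by the corresponding law for $s=0$. The coupling therefore fails with probability at most
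\begin{equation}
\label{coupling}
\|\tilde\mu-\bar g\|+K/n+K\,\E\big[\|\rho-\tilde p(X,\cdot)\|\,\big|\,\omega\big],
\end{equation}
whose mean is $o(1)$ for every fixed $K$.

Now sample $K$ auxiliary tracks independently given $\omega$. Except with probability $K^2/n$, they come from different runs. On that event, after averaging over $\omega$, they are independent stationary tracks of $p$. This proves the first part of (\ref{goal}).

By (\ref{final}) and uniform continuity of $\Ent$ on vectors with at most $1/\kappa$ entries, $H_1(\tilde p)$ is within $o(1)$ of $\E[\Ent\rho\,|\,\omega]$ in $L^1$. The latter is an average of $n$ independent, identically distributed, bounded terms, one from each run. By (\ref{entrho}),
\begin{equation}
\label{H1twin}
\E\big|H_1(\tilde p)-H_1(p)+H_n/n\big|=o(1).
\end{equation}
Finally, take $f$ from Theorem 1 with block length one, lower bound $\kappa^2/4$, and any fixed accuracy. By (\ref{coupling}), used with track length $\tau$, its mean under $\tilde p$ is within $o(1)$ in $L^1$ of its conditional mean on an auxiliary track. This is again an average over the runs, and it concentrates at the mean of $f$ under $p$. As the accuracy is arbitrary, (\ref{visible}) gives
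\[
\E\big|\sigma(\tilde p)+2H_1(\tilde p)-\sigma(p)-2H_1(p)\big|=o(1).
\]
Together with (\ref{H1twin}), this is the second part of (\ref{goal}). \hfill$\square$

\head{Theorem 3}
\emph{For every family $\G$ of finite graphs and every $\kappa$,
\begin{equation}
\label{sandwich}
\lim_{K\to\infty}\Err_K(\G,\kappa)\ \le\ h_\kappa(\G)\ \le\ \lim_{K\to\infty}\Err_K(\G,\kappa^2/4).
\end{equation}
Consequently, $\Err(\G)=h(\G)$.}

\emph{Proof -}
Write $h_\kappa=h_\kappa(\G)$. Choose $n$ such that $H_n/n\le h_\kappa+\varepsilon$ for all $\kappa$-chains on $\G$, and take $f$ from Theorem 1. For $K\ge\tau$, let $\hat\sigma$ be the average of $f$ over the $K$ tracks, minus $h_\kappa$. By (\ref{visible}), its bias is at most $h_\kappa+3\varepsilon$ in absolute value. Its standard deviation is at most $2^{J+2}/\sqrt K$. This proves the first inequality.

For the second, we may assume $h_\kappa>0$. Fix $K$ and $\varepsilon$, and take $n_*$ from Theorem 2. Since $\sup_{G,p}H_n/n$ decreases to $h_\kappa$, some $\kappa$-chain $p$ on some $G\in\G$ has $H_{n_*}/n_*\ge h_\kappa-\varepsilon$. Its twin has $\sigma(\tilde p)-\sigma(p)\ge2h_\kappa-3\varepsilon$, and both are $(\kappa^2/4)$-chains on $G$.

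Any estimator can be truncated to $[0,\ln(4/\kappa^2)]$ without increasing its error. Its means under $\mathsf D_K(p)$ and $\E\,\mathsf D_K(\tilde p)$ then differ by at most $\varepsilon\ln(4/\kappa^2)$. The triangle inequality gives
\[
2h_\kappa-3\varepsilon\le2\Err_K(\G,\kappa^2/4)+\varepsilon\ln(4/\kappa^2).
\]
Letting $\varepsilon\to0$ proves (\ref{sandwich}), and letting $\kappa\to0$ proves (\ref{main}). \hfill$\square$

\head{Remarks}
Since $H_n\le\ln\vol(n)$, the error $\Err(\G)$ is at most the exponential growth rate of balls. It vanishes for uniformly subexponential growth. This covers all connected subgraphs of $\mathbb Z^d$, and the state spaces of reaction networks with a fixed set of species and reactions, provided the jump probabilities are bounded below. No homogeneity or mixing assumption is needed.

Some restriction on small jump probabilities is necessary. On a triangle whose counterclockwise jump probability tends to zero, $\sigma$ diverges while the law of the data converges. Waiting times do not help in Theorem 2: if the twin is given the escape rates of the original process, they have the same conditional law given the visited states.

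Several ingredients of the proofs are borrowed. Polynomial approximation of the logarithm is standard in entropy estimation \cite{WuYang,Jiao}. Steps 2 and 3 are finite versions of arguments from the entropy theory of random walks, in which conditioning on the Poisson boundary removes the asymptotic entropy \cite{KV,Kaimanovich}. In the same theory, failure of a different kind of reversibility, that of a stationary random graph, forces positive speed and entropy; see Ref.~\cite{BC} and the work of Kaimanovich and Paulin cited there. Step 4 modifies the chronological erasure of loops used in cycle decompositions of steady states \cite{Qian}.

\head{Application I: heat along a single trajectory}
Under local detailed balance, the entropy delivered to the environment in $L$ jumps is $Q_L$ plus the logarithm of the ratio of the initial and final escape rates. At a single temperature, this is the heat in units of $k_BT$. The boundary term is bounded if the escape rates are bounded above and below. One fixed rule recovers $Q_L$ from a single trajectory, with no steady state assumed.

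\head{Corollary 1}
\emph{There is one sequence of functions $\hat Q_L$ of the pattern of $(X_0,\dots,X_L)$ such that
\begin{equation}
(\hat Q_L-Q_L)/L\to0\quad\text{almost surely},
\end{equation}
for every finite or infinite graph of uniformly subexponential growth, every $\kappa$, every $\kappa$-chain on the graph, and every initial state.}

\emph{Proof -}
Take $f$ from Theorem 1, with both its lower bound and its accuracy equal to $1/n$. Let $n=n(L)\to\infty$ so slowly that $\tau2^{J+2}\le L^{1/4}$ for large $L$. Put $f_t=f(X_t,\dots,X_{t+\tau})$ and $\hat Q_L=\sum_{t\le L-\tau}f_t$. For large $L$, the given chain is a $(1/n)$-chain.

Along each residue class modulo $\tau$, the terms $f_t-\E_{X_t}f$ are martingale differences. By the Azuma--Hoeffding inequality, their total exceeds $L^{0.9}$ in absolute value with probability at most $2\tau\exp(-L^{0.3}/8)$. This is summable, so the total is almost surely $o(L)$. The same argument applies to the terms $(Q_{t+n}-Q_t-\E_{X_t}Q_n)/n$. Moreover, $\sum_{t\le L-\tau}(Q_{t+n}-Q_t)/n=Q_L+O(\tau)$. Summing (\ref{local}) along the trajectory gives
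\[
\frac{|\hat Q_L-Q_L|}{L}\le\frac{1+2\ln\vol(n)}{n}+o(1),
\]
which tends to zero. \hfill$\square$

For example, a transient particle in a disordered medium on $\mathbb Z^3$ visits each site only finitely often, so no jump probability can be learned. If the jump probabilities are bounded below, $Q_L$ is still determined up to $o(L)$ by the times at which the particle meets its own path.

\head{Application II: the weight of the graph}
The weight can be treated with a second involution, which reverses one jump while keeping its distant past and future fixed.

\head{Corollary 2}
\emph{For every $\kappa$, $n$ and $\varepsilon>0$, there is a bounded function $f'$ of the pattern of a fixed number of jumps such that every stationary $\kappa$-chain on a finite graph satisfies
\begin{equation}
\label{weightbound}
w-\varepsilon\le\E f'\le w+\sqrt{2H_n/n}+2/n+\varepsilon .
\end{equation}
Hence, if $h_\kappa(\G)=0$, the weight of $\kappa$-chains on $\G$ can be estimated to any accuracy with $K$ independent of the graph.}

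\emph{Proof -}
Let $S,T$ be independent and uniform on $\{0,\dots,n-1\}$, independent of the chain, and put $R=n^{-1}\sum_{t<n}p_t$. Let $R^*$ be the same average for the time-reversed chain. The quadruple $(A,X,Y,B)=(X_0,X_S,X_{S+1},X_{S+1+T})$ has the law
\[
\mu(a)R(a,x)p(x,y)R(y,b)=q(x,y)R^*(x,a)R(y,b).
\]
Let $w_n$ be the total variation distance between this law and its image under $(a,x,y,b)\mapsto(a,y,x,b)$. Taking marginals and using the triangle inequality,
\[
w\le w_n\le w+\tfrac12\E\|R(Y,\cdot)-R(X,\cdot)\|+\tfrac12\E\|R^*(X,\cdot)-R^*(Y,\cdot)\| .
\]
Pinsker's inequality gives $\E\|p_{t-1}(Y,\cdot)-p_t(X,\cdot)\|\le\sqrt{2I_t}$. Averaging over $1\le t\le n$, and using $\|R(x,\cdot)-pR(x,\cdot)\|\le2/n$, bounds the first expectation by $\sqrt{2H_n/n}+2/n$. The reversed chain has the same $H_n$, so the second expectation obeys the same bound.

It remains to estimate $w_n$. Let $\gamma=(X_0,\dots,X_{S+1+T})$, with the jump $(X,Y)$ marked, and define
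\[
v=R(A,X)p(X,Y)R(Y,B)P(m\gamma),\qquad v'=R(A,Y)p(Y,X)R(X,B)P(m\gamma).
\]
Then $w_n=\E(1-v'/v)_+$, where $\kappa^{4n}/n^2\le v\le1$ and $0\le v'\le1$. On this rectangle, approximate $(1-v'/v)_+$ within $\varepsilon$ by a polynomial.

To obtain the moment $\E[v^i(v')^j]$, consider the event that the track is the concatenation
\[
\eta_1,\ m\gamma,\ \dots,\ \eta_{i+j},\ m\gamma,\ \gamma ,
\]
where $\gamma$ starts at $X_0$ and has $S+1+T$ jumps, and each $\eta_l$ has $S_l+1+T_l$ jumps. Require jump number $S_l+1$ of $\eta_l$ to be the marked jump of $\gamma$ for $l\le i$, and its reverse for $l>i$. For fixed lengths this event depends only on the pattern. Its probability, averaged over independent uniform $S,T,S_l,T_l$, is $\E[v^i(v')^j]$. A linear combination of the indicators of these events gives $f'$. \hfill$\square$

\head{Application III: detailed balance on expanders}
Fast mixing usually makes inference easier. With size-independent data, it hides dissipation.

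\head{Corollary 3}
\emph{Fix $d\ge3$, $0<\theta<1$, $K$ and $\varepsilon>0$. Let $G$ be a sufficiently large $d$-regular graph on which all nontrivial eigenvalues of simple random walk have modulus at most $\theta$. There is a random $(4d^2)^{-1}$-chain on $G$ whose $K$ tracks are within $\varepsilon$ in total variation of those of simple random walk, although every realization has
\begin{equation}
\sigma\ge4\ln(1/\theta)-\varepsilon,\qquad w\ge\sigma/\ln(4d^2).
\end{equation}}

\emph{Proof -}
For simple random walk on $N$ vertices, $H_n(x)\ge-\ln\sum_yp_n(x,y)^2\ge-\ln(N^{-1}+\theta^{2n})$. Apply Theorem 2 with accuracy $\varepsilon/2$, and take $N$ large. For the weight, every $\kappa$-chain satisfies $q(y,x)\ge\kappa\mu(y)\ge\kappa q(x,y)$ on edges, so $\sigma\le w\ln(1/\kappa)$ by (\ref{defs}). \hfill$\square$

Simple random walk has $\sigma=w=0$. Any test that tries to separate it from these dissipative chains has error probabilities summing to at least $1-\varepsilon$. On expanders, passing from $\sigma$ to $w$ therefore does not remove the obstruction.

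\head{Application IV: the amount of data}
The estimator (\ref{estimator}) waits for rare repetitions and needs very large samples. Even on simple graphs with $h=0$, this cannot be avoided.

\head{Theorem 4}
\emph{(a) If $\vol(n)$ is bounded by a polynomial on $\G$, then for each $\kappa$ there is a constant $C$ such that, for all large $K$,
\begin{equation}
\Err_K(\G,\kappa)\le C\,\frac{\ln\ln\ln K}{\ln\ln K}.
\end{equation}
(b) There are a family $\G$ of planar graphs with $\vol(n)\le6n$ for $n\ge1$, and a constant $c>0$, such that for all large $K$,
\begin{equation}
\Err_K(\G,1/24)\ge\frac{c}{\ln\ln K}.
\end{equation}}

\emph{Proof -}
For (a), use Theorem 1 with $n=\lfloor\ln\ln K/(4\ln(1/\kappa))\rfloor$ and $\varepsilon=1/n$. Then $J\le3n\sqrt{\ln K}+1=o(\ln K)$, and $\tau\le K$ for large $K$. The average of $f$ over the tracks has bias at most $(1+2\ln\vol(n))/n=O(\ln n/n)$, and standard deviation at most $K^{-1/2+o(1)}$. Part (b) is proved in the Appendix. \hfill$\square$

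\head{Discussion and Conclusions}
We determined the exact worst-case error for inferring entropy production from size-independent data, for jump probabilities bounded below. Retracing a path by the reversal involution reveals the probabilities of round trips, and these determine $\sigma+2H_n/n$. They do not separate the two terms. A walker that chooses freely among exponentially many destinations resembles one that is driven to a destination chosen in advance, and the driving costs twice the entropy of the choice.

This answers, for such chains, the question of feasibility suggested by Ref.~\cite{Salazar} at both geometric extremes. For uniformly subexponential growth, both sides of $\sigma\ge2w\tanh^{-1}w$ can be measured without measuring any single current. On expanders, neither can. Theorem 4 limits the practical reach of the positive statement, since the sample can have to grow doubly exponentially in the inverse error. Efficient inference in large systems must therefore use more structure, or settle for one-sided bounds.

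Three questions remain open here. We have no purely combinatorial formula for $h(\G)$. We do not know whether $w$ can be estimated on some family with $h(\G)>0$. Finally, Theorem 2 constructs the most dissipative explanation of the data in the limit considered, and it would be useful to describe the least dissipative one.

\head{Appendix}
We prove Theorem 4(b) by constructing two ensembles of chains with matching moments, following the method of Refs.~\cite{LNS,WuYang}. Here $c$ and $C$ denote positive absolute constants, and $\ell$ is large.

\step{The graphs}
Arrange $M\ge3$ junctions on a ring. Join each consecutive pair by a \emph{bead}, made of two disjoint paths of length $\ell$ that we call channels. Attach one leaf to each junction. These graphs are planar and have $\vol(n)\le2(2n+1)\le6n$. Let $\G$ contain them for all $M\ge3$ and $\ell\ge2$.

\step{The chains}
Put $\eta=2^{-\ell}$ and $\Lambda=2^{\ell/2}$. Each bead has a parameter $s\in[2,\Lambda]$, which determines two numbers $t_1,t_2$, one for each channel, through
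\begin{equation}
\label{ts}
1/t_1+1/t_2=s,\qquad t_1+t_2=e(s):=2+\eta(s-2).
\end{equation}
They are real and positive because $s\,e(s)\ge4$, and they lie in $[1/\Lambda,\,2+1/\Lambda]$. On a channel with parameter $t$ and sites $x=0,\dots,\ell$, numbered clockwise, define
\[
\phi(x)=\frac{1-2^{-x}}{1-\eta},\qquad u(x)=1-\phi(x)+t\phi(x),\qquad v(x)=\frac{u(\ell-x)}{t}.
\]
Thus $u(0)=v(0)=1$, $u(\ell)=t$ and $v(\ell)=1/t$. Define the unnormalized flux
\begin{equation}
\label{channel}
F(x,x+1)=\tfrac23v(x)u(x+1),\qquad F(x+1,x)=\tfrac13v(x+1)u(x).
\end{equation}
Since $\frac23u(x+1)+\frac13u(x-1)=u(x)$, both the inflow and the outflow at an interior site equal $u(x)v(x)$. At the ends,
\[
F(0,1)=\frac{1-2\eta+t}{3(1-\eta)},\qquad F(1,0)=F(\ell,\ell-1)=\frac{1-2\eta+\eta/t}{3(1-\eta)} .
\]
The channel therefore carries the current $(t-\eta/t)/[3(1-\eta)]$. By (\ref{ts}), every bead carries the current $2/3$, so $F$ is divergence free.

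The outflow from a junction into its four channels tends to $2$ as $\ell\to\infty$, uniformly in the parameters. Give its leaf edge the symmetric flux that makes the total outflow exactly $3$. This leaf flux is an affine function of the parameters $s$ of the two adjacent beads. Let $\mathcal Z$ be the total mass of $F$, and let $p$ be the chain with stationary flux $F/\mathcal Z$.

For large $\ell$ we have $\frac14(t+2^{-x})\le(1-\eta)u(x)\le t+2^{-x}$ for all $x$. Hence jump probabilities are at least $1/24$ inside the channels. They are at least $1/10$ at the junctions, so $p$ is a $(1/24)$-chain. The same estimate gives $u(x)v(x)\le C$. Each bead, with one junction and its leaf, therefore has total outflow between $3$ and $C\ell$.

The product of $F(x,x+1)/F(x+1,x)$ along a channel is $2^\ell t^2$. Consequently,
\begin{equation}
\label{sigmabeads}
\sigma=\frac{2}{3\mathcal Z}\sum_{\text{beads}}\Big[\ell\ln2+\frac{\psi(s)}{1-\eta}\Big],\qquad
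\psi(s)=\sum_{i=1,2}(t_i-\eta/t_i)\ln t_i .
\end{equation}

\step{The ensembles}
The function $\psi$ is continuous, $|\psi|\le C$ on $[2,\Lambda]$, and $\psi(2)=0$. As $\ell\to\infty$, $\psi(10)$ tends to $c_0=\sum_\pm(1\pm\sqrt{0.8})\ln(1\pm\sqrt{0.8})>0$.

By A.~A.~Markov's inequality, a polynomial of degree at most $r$ that is bounded by $C$ on $[2,\Lambda]$ has derivative at most $2Cr^2/(\Lambda-2)$ there. For $r=\lfloor c\sqrt\Lambda\rfloor$ with $c$ small, comparison of the values at $2$ and $10$ shows that no polynomial of degree at most $r$ approximates $\psi$ within $c_0/4$. By the Hahn--Banach and Riesz theorems, there are probability measures $\nu_0,\nu_1$ on $[2,\Lambda]$ with equal moments up to order $r$ and
\begin{equation}
\label{gap}
\Big|\int\psi\,d\nu_0-\int\psi\,d\nu_1\Big|\ge c_0/2 .
\end{equation}
In ensemble $b\in\{0,1\}$, draw the parameters of the beads independently from $\nu_b$. In each bead, independently assign $t_1,t_2$ to the two channels in uniformly random order.

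\step{Most tracks have the same mean weight}
Take $M>K+2$. A track $\gamma$ has probability $W(\gamma)/\mathcal Z$, where $W(\gamma)$ is the product of the fluxes of its jumps divided by the product of the outflows at its intermediate states. Each intermediate visit to a junction contributes $1/3$. Each visit to a leaf contributes its leaf flux.

By (\ref{channel}), each sojourn in a channel, from $x$ to $y$, contributes $v(x)u(y)$ times a factor independent of the parameters. For a sojourn between junctions, $v(x)u(y)$ is $t$ for a clockwise crossing, $1/t$ for a counterclockwise crossing, and $1$ otherwise. If the track begins or ends inside a channel, write $v(x)$ or $u(y)$ as a parameter-independent linear combination of its values at $0$ and $\ell$. This reduces to the previous case.

Successive crossings of a bead alternate in direction. Suppose that $\gamma$ visits no junction more than $j$ times. Then $W(\gamma)$ is a linear combination of products, over beads, of monomials $s^at_1^{k_1}t_2^{k_2}$ with
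\[
a\le2j+2,\qquad |k_1|+|k_2|\le2j+1,\qquad |k_1+k_2|\le1 .
\]
For $|k_1+k_2|\le1$, the symmetrized monomial $t_1^{k_1}t_2^{k_2}+t_1^{k_2}t_2^{k_1}$ is a polynomial in $s$ of degree at most $|k_1|+|k_2|$. This follows from (\ref{ts}) by induction, multiplying by $t_1/t_2+t_2/t_1=s\,e(s)-2$.

Thus $\E W(\gamma)$ is the same in both ensembles for $j=\lfloor(r-3)/4\rfloor$. So is $\E\mathcal Z$, since $\mathcal Z$ is the sum of the weights of all paths with one jump.

From a junction, the next junction visited is its clockwise neighbor with probability $e(s)/[9(1-\eta)]\ge2/9$. It is the counterclockwise neighbor with probability $\eta s'/[9(1-\eta)]\le1/9$. Here $s,s'$ belong to the adjacent beads. Unroll the ring and compare with a walk that steps forward with probability $2/3$. Each visit to a junction is then the last one with conditional probability at least $(2/9)(1/2)=1/9$. The probability that some track visits some junction more than $j$ times is therefore at most $K(K+1)(8/9)^j$.

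\step{Conclusion}
Let $\ell=\lceil8\ln\ln K\rceil$. Then $j\ge c(\ln K)^{2\ln2}$, and the last probability is at most $1/4$ for large $K$. Now let $M\to\infty$, with $K$ and $\ell$ fixed.

The ratio $\mathcal Z/\E\mathcal Z$ is bounded and tends to one in probability. Up to $o(1)$ in $\ell^1$, the data therefore have the law $(\E\mathcal Z)^{-K}\,\E\prod_iW(\gamma_i)$. With probability tending to one, no bead enters the weights of two different tracks, and for such tracks the expectation factorizes. Hence the two ensembles give data within $1/4+o(1)$ in total variation.

By (\ref{sigmabeads}), (\ref{gap}) and the law of large numbers, $\sigma$ converges in $L^1$ in the two ensembles to constants $\sigma_0,\sigma_1$ with $|\sigma_0-\sigma_1|\ge c/\ell$. For any estimator, the mean errors in the two ensembles then sum to at least $\frac34|\sigma_0-\sigma_1|-o(1)$. Thus $\Err_K(\G,1/24)\ge c/\ell$, which proves (b). \hfill$\square$

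\begin{thebibliography}{99}
\bibitem{Schnakenberg} J. Schnakenberg, Rev. Mod. Phys. {\bf 48}, 571 (1976).
\bibitem{Seifert} U. Seifert, Rep. Prog. Phys. {\bf 75}, 126001 (2012).
\bibitem{Salazar} D. S. P. Salazar, \emph{Lower bound for entropy production rate in stochastic systems far from equilibrium}, arXiv:2204.00875.
\bibitem{Roldan} \'E. Rold\'an and J. M. R. Parrondo, Phys. Rev. Lett. {\bf 105}, 150607 (2010).
\bibitem{Cristadoro} G. Cristadoro, M. Degli Esposti, V. Jak\v{s}i\'c, and R. Raqu\'epas, \emph{Recurrence times, waiting times and universal entropy production estimators}, arXiv:2209.09716.
\bibitem{Biddle} J. W. Biddle, \emph{A method for calculating entropy production without knowing transition rates or dwell times}, arXiv:2605.27635.
\bibitem{Han} Y. Han, J. Jiao, C.-Z. Lee, T. Weissman, Y. Wu, and T. Yu, \emph{Entropy rate estimation for Markov chains with large state space}, arXiv:1802.07889.
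\bibitem{Agnostic} \emph{Mixing-agnostic estimation of Markov chains}, arXiv:2612.27428.
\bibitem{Barato} A. C. Barato and U. Seifert, Phys. Rev. Lett. {\bf 114}, 158101 (2015).
\bibitem{Baiesi} M. Baiesi, T. Nishiyama, and G. Falasco, \emph{Effective estimation of entropy production with lacking data}, arXiv:2305.04657.
\bibitem{Adelman} O. Adelman and N. Enriquez, \emph{Random walks in random environment: What a single trajectory tells}, arXiv:math/0304091.
\bibitem{Micali} S. Micali and Z. A. Zhu, \emph{Reconstructing Markov processes from independent and anonymous experiments}, Discrete Appl. Math. {\bf 200}, 108 (2016).
\bibitem{Avez} A. Avez, C. R. Acad. Sci. Paris S\'er. A {\bf 275}, 1363 (1972).
\bibitem{KV} V. A. Kaimanovich and A. M. Vershik, Ann. Probab. {\bf 11}, 457 (1983).
\bibitem{BC} I. Benjamini and N. Curien, \emph{Ergodic theory on stationary random graphs}, arXiv:1011.2526.
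\bibitem{Barron} A. R. Barron, Ann. Probab. {\bf 14}, 336 (1986).
\bibitem{WuYang} Y. Wu and P. Yang, IEEE Trans. Inf. Theory {\bf 62}, 3702 (2016).
\bibitem{Jiao} J. Jiao, K. Venkat, Y. Han, and T. Weissman, IEEE Trans. Inf. Theory {\bf 61}, 2835 (2015).
\bibitem{Kaimanovich} V. A. Kaimanovich, Ann. of Math. {\bf 152}, 659 (2000).
\bibitem{Qian} D.-Q. Jiang, M. Qian, and M.-P. Qian, \emph{Mathematical Theory of Nonequilibrium Steady States}, Lecture Notes in Mathematics 1833 (Springer, 2004).
\bibitem{LNS} O. Lepski, A. Nemirovski, and V. Spokoiny, Probab. Theory Relat. Fields {\bf 113}, 221 (1999).
\end{thebibliography}

\end{document}
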